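# CRITERIA FOR EXACT REPRESENTATION BY QUADRATICALLY CONSTRAINED CONVEX QUADRATIC PROGRAMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Criteria are given for a convex set to be described exactly by finitely many convex quadratic constraints when auxiliary variables are allowed. A convex body whose boundary is a nonsingular part of an irreducible algebraic hypersurface is a projection of a finite intersection of ellipsoids if and only if it has positive curvature and contains every nonsingular real point of that hypersurface. For any closed convex semialgebraic set with nonempty interior, a related criterion decides whether local representations exist on a dense part of the boundary. A spectrahedron has a representation only if it has one without auxiliary variables. The attained optimal values of maximization programs with rational data are exactly the real algebraic numbers that have no larger real conjugate. No bound on the size of the representations is obtained.

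**Key words.** convex quadratic constraints, extended formulation, intersection of ellipsoids, spectrahedron, sums of squares

**AMS subject classifications.** 90C20, 90C25, 14P10

## 1. Introduction.

The subject of this paper is the range of problems that can be put exactly into the form

$$(1.1.1)\qquad (\text{QCQP}):\ \begin{cases}\text{maximize} & g_0(X)\\ \text{subject to} & X\in P\equiv\{X\in\mathbb R^N\mid g_i(X)\ge 0,\ i=1,\dots,m\},\end{cases}$$

where each $g_i$ has degree at most two and a negative semidefinite Hessian $Q_i$. A formulation may use auxiliary variables. We therefore call a set $K\subset\mathbb R^n$ a *quadratic shadow* if it is the image of such a set $P$ under an affine map. If the $g_i$ may be concave polynomials of any degree, we call $K$ a *polynomial shadow*.

Mehrotra and Sun [13] and Jarre [10] showed that a method of analytic centers solves (QCQP) in $O(\sqrt m\,\ln(1/\varepsilon))$ Newton steps from a well-centered point. Peterson and Ecker [16] had earlier given a duality theory, in which the dual program is not of the form (1.1.1). This leaves two questions about the class itself. Which convex constraints can be reformulated so that the method of centers applies unchanged? Does (QCQP) have a dual of its own kind, as linear programming does?

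The class was later absorbed into second-order cone and semidefinite programming [14], and work on representability has concentrated on those larger classes. Helton and Nie [6], [7] proved that compact convex semialgebraic sets with nonsingular, positively curved boundary are projections of spectrahedra. Scheiderer proved that second-order cones suffice for all closed convex semialgebraic sets in the plane [21] and for compact ones with Nash-smooth, positively curved boundary [22]. Obstructions for the two larger classes were found by Fawzi [4] and Scheiderer [20]. Second-order cone programs are known to be more expressive than (QCQP) (see, e.g., [1]), but we know of no earlier criterion for a set to be a quadratic shadow.

We show that the answer depends on the real points of the boundary equation that lie *away from* the boundary. For small $\varepsilon\ne0$ the irreducible curve

$$(x^2+y^2-1)(x^2+y^2-4)=\varepsilon x$$

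consists of two nested, nearly circular ovals. The region inside the outer oval is a projection of an intersection of ellipsoids. The region inside the inner oval is a spectrahedron [8], yet it does not agree with a polynomial shadow near any boundary point.

In general, a convex body with nonsingular algebraic boundary is a projection of an intersection of ellipsoids exactly when it is positively curved and encloses the other nonsingular real points of its hypersurface. In particular, strongly convex polynomial constraints of any degree can be rewritten exactly as convex quadratic constraints. We also give a local criterion that applies on a dense part of any semialgebraic boundary, and we treat nonsingular plane ovals with flat points. Without any smoothness assumption, we determine which spectrahedra are shadows and which numbers are attained optimal values. The last result gives a negative answer to the question on duality for programs with rational data. Singular boundary points in general, and degenerate flat points in dimension three or more, are not classified here.

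Section 2 describes the construction that produces the representations. Section 3 states and proves the representation theorem, and § 4 deals with optimal values.

## 2. The basic construction.

Throughout §§ 2 and 3, $K\subset\mathbb R^n$ is closed and convex with nonempty interior, and $n\ge2$.

A point $a\in\partial K$ is *regular* if $\partial K$ coincides near $a$ with the zero set of an irreducible real polynomial $p$ such that $\nabla p(a)\neq0$. We put

$$(2.1.1)\qquad V\equiv\{x\in\mathbb R^n\mid p(x)=0,\ \nabla p(x)\ne0\}.$$

This is a manifold of dimension $n-1$. Every polynomial that vanishes on a nonempty open subset of $V$ is a multiple of $p$. Hence $a$ determines $p$ up to a scalar. Moreover, $p$ is irreducible over $\mathbb C$, since all real zeros of a product $q\bar q$ are singular. If $K$ is semialgebraic, the regular points form a dense open subset of $\partial K$.

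For a regular point $a$, let $\ell_a$ be the affine function with unit gradient that vanishes at $a$ and is nonnegative on $K$. A tangent vector $d$ at $a$ is *flat* if $d^T\nabla^2p(a)d=0$. The curvature at $a$ is *positive* if only $d=0$ is flat. We use two further terms for a regular point $a$.

- It is *outer* if $\ell_b\ge0$ on all of $V$ for every $b\in\partial K$ near $a$.
- It is *nondegenerate* if every flat vector $d$ at $a$ satisfies $d^T\nabla p\equiv0$. Thus zero curvature is allowed only in directions along which $V$ is a cylinder.

Let $Y$ be any set. A family of real functions on $Y$ is *certified* if there are finitely many vector-valued functions $w^1,\dots,w^m$ on $Y$ such that every member of the family has the form

$$(2.1.2)\qquad \sum_{j=1}^m c_j\,\|w^j-\omega_j\|^2 .$$

The numbers $c_j\ge0$ and the constant vectors $\omega_j$ may depend on the member. Finite unions and sums of certified families are certified.

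CONSTRUCTION 2.1.

**Input:** a map $x:Y\to\mathbb R^n$ and functions $w^1,\dots,w^m$ as above.

**Variables:** Let $U$ be the span of $1$, the entries of $x$ and of the $w^j$, and the functions $\|w^j\|^2$. The variables are the coordinates of a linear functional $\Phi$ on $U$ with $\Phi(1)=1$.

**Constraints:** $\Phi(\|w^j\|^2)-\|\Phi(w^j)\|^2\ge0$ for $j=1,\dots,m$.

**Output:** the quadratic shadow $K'\equiv\{\Phi(x)\mid \Phi\text{ is feasible}\}$.

Evaluation at a point of $Y$ is feasible, so $K'$ contains the convex hull of $x(Y)$. If $\ell$ is affine and $\ell\circ x$ has the form (2.1.2), then

$$\ell(\Phi(x))=\Phi(\ell\circ x)\ge\sum_jc_j\|\Phi(w^j)-\omega_j\|^2\ge0 .$$

Hence $\ell\ge0$ on $K'$, and our task is to certify the tangent functions $\ell_b$.

We use one source of certified families. For a fixed $w$, the functions

$$(2.1.3)\qquad (w-\omega)^TH(w-\omega),\qquad H\text{ symmetric and sufficiently close to }I,$$

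are certified. Indeed, take a polytope of positive definite matrices with $I$ in its interior and with vertices $H_j$, and put $w^j=H_j^{1/2}w$.

Obtaining a representation from sums of squares for the tangent functions is the method of Lasserre [11] and Helton and Nie [7]. Convex quadratic relaxations like Construction 2.1 appear in [5] and [12]. Replacing the semidefinite cone by a polyhedral subcone is the idea behind [2].

Standard facts about semialgebraic sets, such as selections, dimension, and Puiseux expansions, are taken from [3]. We also need three theorems.

**(F1)** (Hironaka [9].) An irreducible projective variety over $\mathbb R$ is the image of a nonsingular projective variety over $\mathbb R$ under a birational morphism that is an isomorphism over the nonsingular locus.

**(F2)** (Stengle [25].) If a polynomial $f$ is positive on a real algebraic set, then $\sigma f=1+\sigma'$ on that set for some sums of squares of polynomials $\sigma,\sigma'$.

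**(F3)** (Scheiderer [18]; the case without zeros is due to Schmüdgen [23].) Let $f$ be a nonnegative polynomial function on a compact real algebraic set. Suppose that $f$ has finitely many zeros and is a sum of squares in the completed local ring at each of them. Then $f$ is a sum of squares of polynomial functions.

At a nonsingular point, the local condition in (F3) holds if the Hessian of $f$ is positive definite. At a nonsingular point of a curve it always holds.

## 3. The representation theorem and its proof.

If $K$ is compact and all of its boundary points are regular, then $\partial K$ is connected and one polynomial $p$ serves for all of them. For $n=2$, the *order of contact* at $a$ is the order of the zero of $\ell_a$ along $\partial K$.

THEOREM 3.1. *Let $K\subset\mathbb R^n$, $n\ge2$, be closed and convex with nonempty interior.*

(a) *If $K$ is a polynomial shadow, then every regular point is outer, and the nondegenerate points are dense in $\partial K$.*

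(b) *Let $M$ be a compact set of outer nondegenerate points with a common polynomial $p$. Then some quadratic shadow coincides with $K$ in a neighborhood of $M$.*

(c) *Let $K$ be compact with all boundary points regular. Then $K$ is an affine image of a finite intersection of ellipsoids if and only if its curvature is everywhere positive and $V\subset K$.*

(d) *Let $K\subset\mathbb R^2$ be compact with all boundary points regular. Then $K$ is a quadratic shadow if and only if $V\subset K$ and every order of contact is a power of two.*

(e) *Let $K$ be a spectrahedron. Then $K$ is a polynomial shadow if and only if $K=\{x\mid p_1(x)\ge0,\dots,p_r(x)\ge0\}$ for concave polynomials $p_i$ of degree at most two.*

Part (a) can be applied to the intersection of $K$ with a small ball. Together with (b), it shows that the following are equivalent for every semialgebraic $K$:

- $K$ agrees with a polynomial shadow near each point of a dense subset of $\partial K$;
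- $K$ agrees with a quadratic shadow near each point of a dense subset of $\partial K$;
- the outer nondegenerate points are dense in $\partial K$.

We begin with the necessary conditions. For a set $A$ of indices, let

$$Z_A\equiv\{X\mid g_i(X)=0,\ i\in A\},\qquad W_A\equiv\{d\mid d^T\nabla g_i\equiv0,\ i\in A\}.$$

LEMMA 3.2. *Let $g_0,\dots,g_m$ be concave polynomials. Suppose that $g_0$ attains its maximum $\alpha$ over $P$, and let $P^*$ be the set of maximizers. Let $A$ consist of the $i\ge1$ for which $g_i$ vanishes on $P^*$. Then $g_0\le\alpha$ on $Z_A$, and*

$$(3.2.1)\qquad \{X\in Z_A\mid g_0(X)=\alpha\}=\operatorname{aff}P^* .$$

*This set is a translate of $W_{A\cup\{0\}}$. If $g_0$ is affine, then $W_{A\cup\{0\}}=W_A$.*

*Proof.* Take $X^*$ in the relative interior of $P^*$. By concavity, $g_i(X^*)>0$ for every constraint index $i\notin A$. Hence, for $X\in Z_A$, the point $X^*+s(X-X^*)$ is feasible for small $s>0$. Concavity of $g_0$ gives $g_0(X)\le\alpha$. If equality holds, these points are optimal, and so $X\in\operatorname{aff}P^*$. Conversely, a polynomial that is constant on $P^*$ is constant on $\operatorname{aff}P^*$. This proves (3.2.1).

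A finite concave function that is constant on one line is constant on every parallel line [17, § 8]. So the directions of $\operatorname{aff}P^*$ belong to $W_{A\cup\{0\}}$, and (3.2.1) gives the reverse inclusion. Finally, $g_0$ is bounded above on $X^*+W_A\subset Z_A$. If it is affine, it is constant there. □

The next lemma contains the main obstruction. Convexity allows essentially one real lift of a boundary point, and a parity count then supplies real lifts over the rest of $V$.

LEMMA 3.3. *Let $K$ be a polynomial shadow. Let $M\subset\partial K$ be a relatively open semialgebraic set of regular points with a common polynomial $p$. Then $\ell_b\ge0$ on $V$ for all $b\in M$, and the nondegenerate points are dense in $M$.*

*Proof.* After a translation, $K=\pi(P)$ with $\pi$ linear. For $b\in M$, apply Lemma 3.2 with $g_0=-\ell_b\circ\pi$ and $\alpha=0$. The resulting index set depends semialgebraically on $b$. So there are finitely many nonempty open semialgebraic subsets of $M$, with dense union, on each of which it is constant. Fix one of them, $M'$, with index set $A$. By continuity, it suffices to prove both assertions for $M'$.

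Put $W=W_A\cap\ker\pi$ and $Z=Z_A\cap W^\perp$. For $b\in M'$, (3.2.1) shows that $Z_A\cap\pi^{-1}(b)$ is a translate of $W$. Therefore $Z$ has exactly one point $X(b)$ over $b$. Lemma 3.2 also gives

$$(3.3.1)\qquad \ell_b\ge0\ \text{ on }\pi(Z)\quad\text{for all }b\in M'.$$

Let $\mathcal Z\subset\mathbb C^N$ be the Zariski closure of the semialgebraic set $X(M')$. It has dimension $n-1$, it is invariant under complex conjugation, and its real points lie in $Z$. The map $\pi$ sends it onto a Zariski dense subset of the irreducible complex hypersurface $\mathcal V=\{p=0\}$. Since the dimensions agree, there is an integer $\delta\ge1$ such that all fibers outside a proper subvariety of $\mathcal V$ have exactly $\delta$ points. That subvariety meets $V$ in a nowhere dense set.

Over a real point, the nonreal points of a fiber come in conjugate pairs. Over a point of $M'$ there is exactly one real point, so $\delta$ is odd. Thus every fiber with $\delta$ points over a point of $V$ contains a real point. It follows that $\pi(Z)$ contains a dense subset of $V$, and (3.3.1) gives the first assertion.

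Now put $D=\pi(W_A)$. By Lemma 3.2, the face $K\cap\{\ell_b=0\}$ has affine hull $b+D$ for every $b\in M'$. For $d\in D$, the polynomial $d^T\nabla p$ therefore vanishes on $M'$. It is a multiple of $p$ of lower degree, and so it is zero.

On a dense open subset of $M'$, the map $b\mapsto\nabla\ell_b$ has locally constant rank. There the flat vectors, which form the kernel of its derivative, are tangent to its fibers. The fiber through $b$ lies in the face $K\cap\{\ell_b=0\}$. Hence the flat vectors lie in $D$, and $b$ is nondegenerate. □

A second obstruction is special to degree two. Powers of two also govern the error bounds of Wang and Pang [26].

LEMMA 3.4. *Suppose that near the origin a quadratic shadow in $\mathbb R^2$ is the epigraph of a function $\varphi$. If $\varphi(s)/s^r\to c>0$ as $s\downarrow0$, where $r>1$, then $r$ is a power of two.*

*Proof.* Let the shadow be $\pi(P)$. Restrict to $\operatorname{aff}P$ and discard the constraints that vanish there, so that Slater's condition holds. For small $s>0$ put $T_s(x,y)=y-\varphi(s)-\varphi'(s)(x-s)$. Choose semialgebraically a point $X(s)\in P$ over $(s,\varphi(s))$ and multipliers $\lambda_i(s)\ge0$ for the minimization of $T_s\circ\pi$ over $P$. The Lagrangian is quadratic and vanishes with its gradient at $X(s)$. Thus

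$$T_s(\pi X)-\sum_i\lambda_i(s)g_i(X)=-\tfrac12\sum_i\lambda_i(s)\,(X-X(s))^TQ_i(X-X(s)).$$

The active set at $X(s)$ is constant for small $s$. Substitute $X=X(\sigma)$ and split each $-Q_i$ into positive semidefinite matrices of rank one. For small $\sigma,s>0$ this gives

$$(3.4.1)\qquad \varphi(\sigma)-\varphi(s)-\varphi'(s)(\sigma-s)=\sum_jc_j(s)\,(u_j(\sigma)-u_j(s))^2,$$

with semialgebraic functions $u_j$ and $c_j\ge0$.

Discard the terms that vanish identically. By Puiseux expansion, each $c_j(s)$ is asymptotic to a positive multiple of a power of $s$. Likewise, $u_j(s)$ is a constant plus $\beta_js^{e_j}(1+o(1))$, with $\beta_j\ne0$ and $e_j\ne0$. Set $\sigma=\theta s$ in (3.4.1), divide by $cs^r$, and let $s\downarrow0$. The terms are nonnegative, so none of them tends to infinity. We obtain

$$\theta^r-r\theta+r-1=\sum_{e\ne0}\kappa_e(\theta^e-1)^2\qquad(\theta>0),$$

where $\kappa_e\ge0$ and only finitely many $\kappa_e$ are nonzero.

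For $e\ne0$, the coefficient of $\theta^e$ on the right is $\kappa_{e/2}-2\kappa_e$. Taking $e=1$ shows that $\kappa_1>0$. Let $k\ge0$ be the largest integer with $\kappa_{2^k}>0$. The coefficient of $\theta^{2^{k+1}}$ is then positive, which forces $r=2^{k+1}$. □

We turn to the sufficient conditions. The first step replaces $V$ by a compact manifold lying on a sphere.

LEMMA 3.5. *Let $E$ be a finite set of bounded functions on $V$, each a quotient of polynomials whose denominator has no zero on $V$. Then $V$ can be identified, by a diffeomorphism, with a dense open subset of a compact nonsingular real algebraic set $Y$. The coordinates $z$ of $Y$ can be chosen so that $\|z\|=1$ on $Y$, and so that the constant $1$ and the members of $E$ are linear forms in $z$.*

*Proof.* Let $h$ be the product of $\sum_i(\partial p/\partial x_i)^2$ and the denominators. The variety $\{p=0,\ h\ne0\}$ is nonsingular, and its set of real points is $V$. Take the closure of the graph of $E$ over this variety in $\mathbb P^n\times(\mathbb P^1)^{E}$, and apply (F1). The real points of the resolution form a compact manifold of dimension $n-1$. The complement of $V$ in it has smaller dimension, so $V$ is dense.

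The members of $E$ extend to morphisms into $\mathbb P^1$. Being bounded on $V$, they are finite, and hence regular, at every real point. Embed the real points in an affine space by the functions $y_iy_j/\sum_ly_l^2$ of their homogeneous coordinates, and append the members of $E$ as further coordinates. The result is a compact nonsingular real algebraic set with coordinates $\zeta$.

For large $R$, (F3) gives $R-1-\|\zeta\|^2=\|q(\zeta)\|^2$ on this set, for some polynomial vector $q$. Take $z=(1,\zeta,q(\zeta))/\sqrt R$. □

Let $B$ be the ring of polynomial functions on $Y$. Let $B_d$ consist of those given by polynomials in $z$ of degree at most $d$, and let $B_d(a)$ consist of the members of $B_d$ that vanish at $a$. Fix $d_0\ge2$ such that the ideal of $Y$ is generated in degrees at most $d_0$.

We say that $f$ is *$d$-full at $a$* if $f=\|w\|^2$ for a vector $w$ whose entries span $B_d(a)$. A *double zero* is a zero at which the differential along $Y$ also vanishes.

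LEMMA 3.6. (i) *If $f\in B$ is positive except for a zero at $a$, where its Hessian is positive definite, then $f$ is $d$-full at $a$ for some $d$.*

(ii) *If $f$ is $d$-full at $a$, then it is $(d+1)$-full at $a$.*

(iii) *Let $f=\|w\|^2$, where the entries of $w$ span $B_d(a)$ and $d\ge d_0$. If $T\in f+B_d$ has a double zero at a point $b$ near $a$, then*

$$(3.6.1)\qquad T=(w-w(b))^TH(w-w(b))$$

*with a symmetric matrix $H$ that tends to $I$ as $(T,b)\to(f,a)$. In particular, $T$ is $d$-full at $b$ when $(T,b)$ is close to $(f,a)$.*

*Proof.* The entries of $z^{\otimes(d-1)}$ span $B_{d-1}$, so those of $(z-z(a))\otimes z^{\otimes(d-1)}$ span $B_d(a)$. Tensoring with $z$ preserves norms. For small $\varepsilon>0$, (F3) gives $f-\varepsilon\|z-z(a)\|^2=\|q\|^2$, and necessarily $q(a)=0$. For large $d$, the vector

$$w=\bigl(q,\ \sqrt\varepsilon\,(z-z(a))\otimes z^{\otimes(d-1)}\bigr)$$

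proves (i). Replacing $w$ by $w\otimes z$ proves (ii).

For (iii), consider

$$S\equiv T-\|w-w(b)\|^2=(T-f)+2w(b)^Tw-\|w(b)\|^2 .$$

This function lies in $B_d$, tends to zero, and has a double zero at $b$. By a fixed linear choice, represent it by a polynomial $\hat S$ of degree at most $d$. Then $\hat S\to0$.

Choose generators $h_i$ of the ideal of $Y$, of degree at most $d_0$, whose gradients form a basis of the normal space at $a$, and hence at all nearby points. The vector $\nabla\hat S(b)$ is normal to $Y$. It therefore equals $\sum_i\nu_i\nabla h_i(b)$ with $\nu_i\to0$. The polynomial $\hat S-\sum_i\nu_ih_i$ still represents $S$. Its Taylor expansion at $b$ has only terms of degrees $2,\dots,d$, and their coefficients tend to zero.

Each monomial in that expansion is a product of two monomials in $z-z(b)$ of degrees between $1$ and $d$. Let $\mu$ be one of these factors. We can write $\mu-\mu(a)=\gamma^Tw$ with $\gamma$ bounded as $b\to a$. Since $\mu(b)=0$, it follows that $\mu=\gamma^T(w-w(b))$. Thus $S$ is a quadratic form in $w-w(b)$ whose coefficients tend to zero. This proves (3.6.1). The last assertion follows because the entries of $w-w(b)$ span $B_d(b)$. □

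The next lemma certifies the tangent functions near a point of positive curvature. The set $V$ may be unbounded.

LEMMA 3.7. *Let $a$ be an outer point of positive curvature, let $M$ be a sufficiently small neighborhood of $a$ in $\partial K$, and put $\Omega=\{x\mid\ell_b(x)\ge0,\ b\in M\}$. Then the sets $\operatorname{conv}V$, $K$, and $\Omega$ coincide near $a$. For some $c>0$,*

$$(3.7.1)\qquad \ell_a(x)\ge c\min\{\|x-a\|^2,\|x-a\|\}\quad\text{for all }x\in\Omega .$$

*Moreover, the family $\{\ell_b\mid b\in M\}$ is certified on $V$.*

*Proof.* Choose coordinates with $a=0$ and $\ell_a=x_n$, and write $t=x_n$. Both $K$ and $\operatorname{conv}V$ lie in $\Omega$. If $x\notin K$ is near $0$, its nearest point $b$ in $K$ belongs to $M$, and $\ell_b(x)<0$. So $\Omega=K$ near $0$.

Positive curvature now gives (3.7.1) on a small ball. Convexity of $\Omega$ along rays from $0$ extends the estimate to all of $\Omega$. By (3.7.1), a chord of $K$ parallel to $\{t=0\}$ through a point near $0$ has its ends near $0$, and hence in $V$. So $K\subset\operatorname{conv}V$ near $0$.

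To certify the family, we first remove the unbounded part of $\ell_b$. On $V$ put

$$\bar x=\frac{x}{1+t},\qquad \bar t=\frac t{1+t},\qquad \tau=\frac{t^2}{1+t}.$$

The vector $\bar x$ is bounded by (3.7.1), and $t=\bar t+\tau$. Write $\ell_b=t+\theta^Tx+\theta_0$, where $(\theta,\theta_0)\to0$ as $b\to0$. Then

$$(3.7.2)\qquad \ell_b=\bigl[\bar t+(1+\bar t)\,\theta^T\bar x+\theta_0\bigr]+\tau\,(1+\theta^T\bar x).$$

Apply (F2) to $1+t$ on the algebraic set $\{(x,s)\mid p(x)=0,\ s\|\nabla p(x)\|^2=1\}$. It yields $1+t=\sigma(1+\sigma')/\sigma^2=\|e\|^2$, where the entries of $e$ are rational functions whose denominators have no zero on $V$. Put $v=\bar t\,e$ and $\beta=v/(1+\tau)$. Then $\|v\|^2=\tau$, $v(0)=0$, and $\beta$ is bounded.

Apply Lemma 3.5 to the entries of $\bar x$ and $\beta$. Choose a linear map $G$ from $B_2$ to symmetric matrices such that $z^TG(g)z=g$ and $G(1)=I$. Put $u=v\otimes z$ and $H(g)=I\otimes G(g)$. Since $u=(1+\tau)\,\beta\otimes z$, we have

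$$(3.7.3)\qquad (u-u(b))^TH(g)(u-u(b))=\tau g-(1+\tau)L_bg+u(b)^TH(g)u(b),$$

where $L_bg\equiv2u(b)^TH(g)(\beta\otimes z)$. The linear operator $L_b$ maps $B_2$ into itself and tends to zero as $b\to0$. So the equation

$$g_b-L_bg_b=1+\theta^T\bar x$$

has a solution $g_b\in B_2$ with $g_b\to1$.

Subtract (3.7.3), with $g=g_b$, from (3.7.2). The terms containing $\tau$ cancel. The difference $T_b$ belongs to $B_2$, tends to $\bar t$, and has a double zero at $b$.

By (3.7.1) and the density of $V$ in $Y$, the function $\bar t$ is positive on $Y$ except at $a$, where its Hessian is positive definite. Lemma 3.6 therefore puts $T_b$ in the form (2.1.3). The function (3.7.3) also has that form, because $H(g_b)\to I$. Their sum is $\ell_b$. □

The last lemma handles flat points on curves by halving the order of contact.

LEMMA 3.8. *Let $Y$ be a curve as in Lemma 3.5. Let $\xi\in B$ be a local parameter at $a$, and denote each nearby point by its value $s$ of $\xi$. Let $\mathfrak m\subset B$ be the ideal of $a$. Suppose that $f\in B$ is positive except for a zero of order $2^k$ at $a$, where $k\ge1$. For small $s\ne0$, let $f_s$ lie in a fixed finite-dimensional subspace $F$ of $\mathfrak m^{2^k}$, with $f_s\to f$ as $s\to0$. Put*

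$$T_s=f_s-\mu(s)\xi-\nu(s),$$

*where $\mu(s)$ and $\nu(s)$ are chosen so that $T_s$ has a double zero at $s$. Then $\{T_s\mid0<|s|<\delta\}$ is certified for some $\delta>0$.*

*Proof.* We use induction on $k$. If $k=1$, then $\mu(s),\nu(s)\to0$, and Lemma 3.6 applies.

Let $k\ge2$ and $h=2^{k-1}$, so that $h$ is even. Since $a$ is nonsingular, $\mathfrak m^h$ consists of the functions of order at least $h$ at $a$. Since $\mathfrak m^{2h}=(\mathfrak m^h)^2$, there is a vector $u$ with entries in $\mathfrak m^h$ such that every member of $F$ is a quadratic form in $u$.

For small $\varepsilon>0$ we have $f-\varepsilon\|u\|^2\ge f/2$ on $Y$, so (F3) applies to this difference. Hence $f=\|w\|^2$, where the entries of $w$ lie in $\mathfrak m^h$ and every member of $F$ is a quadratic form in $w$.

Write $w(s)=s^h(\kappa+o(1))$, with $\kappa\ne0$. The function $\kappa^Tw$ has leading term $\|\kappa\|^2\xi^h$, so it is positive in a punctured neighborhood of $a$. For a large constant $C$, the function $\tilde f=\kappa^Tw+Cf$ is therefore positive except for a zero of order $h$ at $a$.

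We can write $f_s-2Cs^hf=w^TH_sw$ with $H_s\to I$. Put

$$\tilde f_s=s^{-h}w(s)^TH_sw+Cf .$$

These functions lie in a fixed finite-dimensional subspace of $\mathfrak m^h$ and tend to $\tilde f$. Up to an additive constant,

$$f_s=(w-w(s))^TH_s(w-w(s))+2s^h\tilde f_s .$$

The first term has a double zero at $s$. Consequently

$$T_s=(w-w(s))^TH_s(w-w(s))+2s^h\tilde T_s,$$

where $\tilde T_s$ is formed from $\tilde f_s$ as $T_s$ is formed from $f_s$. The first term has the form (2.1.3). The second is certified by the induction hypothesis, since $s^h>0$. □

The lemmas can now be assembled.

*Proof of Theorem* 3.1. Part (a) follows from Lemma 3.3, because a polynomial shadow is semialgebraic.

*Proof of* (b). If $p$ is affine, take a half-space. Otherwise let $D=\{d\mid d^T\nabla p\equiv0\}$, so that $\dim D^\perp\ge2$. For $a\in M$, the section $K\cap(a+D^\perp)$ has $a$ as an outer point of positive curvature. The set $V$ and the functions $\ell_b$, for $b$ near $a$, are invariant under translation by $D$. Near $a$, so is $K$.

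Apply Lemma 3.7 to these sections and take a finite subcover of $M$. The functions $\ell_b$, for $b$ in a neighborhood of $M$ in $\partial K$, are then certified on $V$. Construction 2.1 gives a quadratic shadow that contains $\operatorname{conv}V$ and on which all these $\ell_b$ are nonnegative. By the first assertion of Lemma 3.7, it coincides with $K$ near each point of $M$.

*Proof of* (c). Suppose that $K$ is an affine image of a finite intersection $P$ of ellipsoids. Since $K=\bigcap_a\{\ell_a\ge0\}$, part (a) gives $V\subset K$.

There is a $c>0$ such that, for all $X,X'\in P$, the ball of radius $c\|X-X'\|^2$ about their midpoint lies in $P$. The affine map is onto $\mathbb R^n$, so $K$ has the same property with some $c'>0$. Hence $\ell_a(x)\ge2c'\|x-a\|^2$ on $K$, and the curvature is positive.

For the converse, assume first only that $V\subset K$. The boundary contains no segment. Otherwise $p$ would vanish on a line, and by regularity that line would meet $\partial K$ in a nonempty set that is open and closed in the line. This contradicts compactness.

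Apply Lemma 3.5 to the coordinates of $x$. By density, $x(Y)\subset K$. A point of $Y$ over $a\in\partial K$ is a limit of points of $V$ that tend to $a$ in $\mathbb R^n$, so it is $a$ itself. Therefore

$$(3.1.1)\qquad \ell_a>0\ \text{ on }Y\setminus\{a\}\quad\text{for every }a\in\partial K .$$

Now let the curvature be positive. For $d\ge d_0$, let $O_d$ be the set of $a\in\partial K$ such that $\ell_a$ is $d$-full at $a$. By Lemma 3.6 these sets are open, increase with $d$, and cover $\partial K$. Hence $O_d=\partial K$ for some $d$.

Lemma 3.6(iii), a finite subcover, and (2.1.3) then certify all the $\ell_a$. The entries of each certifying vector $w^j$, together with $1$, span $B_d$. The output of Construction 2.1 contains $\partial K$ and lies in every supporting half-space, so it equals $K$.

Each constraint is strictly concave in the coordinates of the restriction of $\Phi$ to $B_d$. The remaining variables enter linearly with constant coefficients, and $\Phi(x)$ does not depend on them. Remove them by Fourier–Motzkin elimination. The resulting constraints are finitely many nonzero nonnegative combinations of the original ones. Each is strictly concave and holds at more than one point, so each defines an ellipsoid.

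*Proof of* (d). Necessity follows from (a) and Lemma 3.4. For sufficiency, use the same $Y$ as in (c). By (3.1.1), Lemma 3.8 applies at each $a\in\partial K$, with $f_s=f=\ell_a$ and with $\xi$ the coordinate along the tangent. The functions $T_s$ are positive multiples of the nearby tangent functions.

By compactness, all but finitely many $\ell_b$ form a certified family. The output of Construction 2.1 contains $K$ and satisfies these tangent inequalities. By continuity it satisfies the remaining ones, so it equals $K$.

*Proof of* (e). Only necessity needs proof. Write $K=\{x\mid L(x)\succeq0\}$, with $L$ affine and positive definite on the interior of $K$ [8]. Let $p$ belong to a regular point. Then $p$ divides $\det L$. Hence $p$ has no zero in the interior of $K$, and it has only real roots on every line through an interior point. Choose its sign to be positive in the interior. We show that $p$ is concave of degree at most two.

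Assume that $p$ is not affine. By (a), it belongs to an outer nondegenerate point $a$. Passing to the section used in (b), we may assume that the curvature at $a$ is positive.

Take a line parallel to the tangent hyperplane through an interior point close to $a$. By Lemma 3.7, it meets $\Omega$ exactly in a short chord of $K$. The same is true of all nearby lines. On a generic one, the irreducible polynomial $p$ has $\deg p$ distinct roots. They are real and simple, so they lie in $V\subset\Omega$, and thus at the ends of the chord. Therefore $\deg p=2$.

Put $a=0$ and scale $p$ so that $p(x)=\ell_a(x)-x^TGx$. If $G$ is not positive semidefinite, there is a vector $d$ with $d^TGd<0$ and $\ell_a(d)=1$. Then $s=1/(d^TGd)$ is a simple negative root of $p(sd)$. This gives a point of $V$ where $\ell_a<0$, a contradiction. So $p$ is concave.

Let $p_1,\dots,p_r$ be the factors of $\det L$ obtained in this way. The convex set $K'=\{x\mid p_i(x)\ge0,\ i=1,\dots,r\}$ contains $K$. Its boundary contains all regular points of $K$, and hence all of $\partial K$. A segment from the interior of $K$ to a point of $K'\setminus K$ would cross $\partial K$ in the interior of $K'$. Thus $K'=K$. □

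We record two consequences for modeling.

COROLLARY 3.9. (i) *Let $h_1,\dots,h_r$ be concave polynomials on $\mathbb R^n$. Suppose that each set $\{h_i\ge0\}$ is compact with nonempty interior, and that $\nabla^2h_i$ is negative definite on its boundary. Then the intersection of these sets is a quadratic shadow.*

(ii) *For $1<r<\infty$ and $n\ge2$, the unit ball of the $r$-norm in $\mathbb R^n$ is a quadratic shadow if and only if $r$ is a power of two.*

*Proof.* In (i), the zero set of $h_i$ is the boundary of $\{h_i\ge0\}$, and $\nabla h_i$ does not vanish there. So Theorem 3.1(c) applies to each set. Quadratic shadows are closed under finite intersections. In (ii), necessity follows by applying Lemma 3.4 to a coordinate plane section. Sufficiency follows by repeated squaring. □

For example, $x^4+y^4\le1$ and $x^6+y^6+x^2+y^2\le1$ can both be written exactly with convex quadratic constraints, while $x^6+y^6\le1$ cannot. The lifted sets in Theorem 3.1(c) are bounded and have nonempty interior, so they satisfy the assumptions made in [13].

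## 4. Optimal values of the program.

The parity argument of Lemma 3.3 has an arithmetic counterpart that needs no regularity assumption. Nie and Ranestad [15] computed the algebraic degree of generic optimal solutions, and Slot, Steurer, and Wiedmer [24] gave convex polynomials with irrational minimizers. Galois conjugation was used by Scheiderer [19] to obstruct rational sums of squares. Here it determines which optimal values occur.

THEOREM 4.1. *Let $k$ be a subfield of $\mathbb R$ and let $\alpha\in\mathbb R$. The following are equivalent.*

(i) *$\alpha$ is the optimal value of a program* (QCQP) *with coefficients in $k$ whose feasible set is bounded and has nonempty interior.*

(ii) *$\alpha$ is the attained maximum in* (1.1.1) *for concave polynomials $g_0,\dots,g_m$ of any degree with coefficients in $k$.*

(iii) *$\alpha$ is algebraic over $k$ and is the largest real root of its minimal polynomial over $k$.*

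*Proof.* Clearly (i) implies (ii).

Assume (ii). Take $A$ as in Lemma 3.2 and put $W=W_{A\cup\{0\}}$, a subspace defined over $k$. By that lemma, the system

$$X\in Z_A\cap W^\perp,\qquad g_0(X)=\alpha$$

has exactly one real solution $X^0$. Both $\alpha$ and $X^0$ are defined by first-order formulas over $k$. By the Tarski–Seidenberg theorem they are algebraic over $k$.

Every embedding $k(X^0)\to\mathbb R$ that fixes $k(\alpha)$ sends $X^0$ to a real solution, and so it is the identity. The nonreal embeddings come in conjugate pairs. Hence $k(X^0)$ has odd degree over $k(\alpha)$.

Let $\alpha'$ be a real conjugate of $\alpha$. A real polynomial of odd degree has a real root, so the embedding $\alpha\mapsto\alpha'$ extends to a real embedding of $k(X^0)$. This extension sends $X^0$ to a point of $Z_A$ at which $g_0=\alpha'$. Lemma 3.2 gives $\alpha'\le\alpha$, which proves (iii).

Assume (iii), and let $\mu$ be the minimal polynomial. The algebra $R=\mathbb R[\xi]/(\mu)$ splits as $\mathbb R\times R'$. The first factor is evaluation at $\alpha$, and $R'$ is a product of copies of $\mathbb R$ and $\mathbb C$. The element $\alpha-\xi$ lies in $R'$ and is positive in each of its real factors. It is therefore interior to the convex cone of squares of $R'$.

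The elements $(u-u(\alpha))^2$ with $u\in\mathbb Q[\xi]$ are dense in that cone. Hence

$$(4.1.1)\qquad \alpha-\xi=\sum_jc_j\,(u_j-u_j(\alpha))^2\quad\text{in }R,$$

for finitely many $u_j\in\mathbb Q[\xi]$ and real numbers $c_j\ge0$.

Take an integer $C\ge\sum_jc_j$. Let $\Phi$ range over the linear functionals on $R$ with $\Phi(1)=1$, and consider

$$\text{maximize }\ \Phi(\xi)-C\eta\qquad\text{subject to }\ \Phi(u_j^2)-\Phi(u_j)^2+\eta\ge0\ \text{ for all }j,\quad\eta\ge0 .$$

The variable $\eta$ plays the role of the artificial variable in [13, § 4]. In the coordinates $\Phi(\xi^i)$, $1\le i<\deg\mu$, this program has the form (1.1.1) with coefficients in $k$.

By (4.1.1), every feasible point satisfies $\alpha-\Phi(\xi)\ge-C\eta$. So the objective is at most $\alpha$. Evaluation at $\alpha$ attains this value when $\eta=0$, and it is strictly feasible when $\eta=1$. Adding a large box with integer bounds gives (i). □

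Thus $\sqrt3+\sqrt2$ is the optimal value of a rational program (QCQP), and $\sqrt3-\sqrt2$ is not.

The theorem also settles the question on duality raised in § 1. The program $\max\{x\mid x^2\le2\}$ has value $\sqrt2$. Since $-\sqrt2$ fails condition (iii), no minimization problem with rational data and with convex polynomial objective and constraints attains $\sqrt2$ as its minimum. An exact dual of (QCQP) that has rational data and attains its value must therefore leave the class, as the dual of Peterson and Ecker does.
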